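# Sharp depth limits for point spread function design

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mask placed in the pupil of a microscope determines how well a point source can be located in three dimensions from one image. We ask how much white Gaussian noise the best mask tolerates when the source may lie anywhere in a range of $Z$ depths of focus. For pixels of size $w$, the answer is $\min\{wZ^{-3/4},(w/Z)^{2/3}\}$, up to a factor $Z^{o(1)}$. The upper bound holds for every passive mask and every estimator. It is attained by the maximum likelihood estimator (MLE) with a multifocal phase mask. At a fixed detected flux, we also find the optimal exponent for sub-diffraction precision. For passive masks in that regime, our bounds differ by at most $Z^{1/12+o(1)}$. As a consequence, the lattice-focal lens of Levin et al. has the best possible exponent for depth of field extension in ray optics.

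## 1. Introduction

In the scalar paraxial model, a microscope is described by a pupil function $P$ supported in the unit disc $\mathbb D$. A point source at $\theta=(x,z)\in\mathbb R^2\times\mathbb R$ produces the intensity $|EP(\cdot-x,z)|^2$, where

$$Ef(x,z)=\int_{\mathbb R^2} f(\xi)\,e^{2\pi i(x\cdot\xi-z|\xi|^2/2)}\,d\xi .$$

Lateral lengths are counted in diffraction spots, and axial lengths in depths of focus. A camera with pixels of side $w\ge1$ records

$$y=h_{\bar\theta}+\sigma\zeta,\qquad h_\theta[k]=\int\psi(k-u/w)\,|EP(u-x,z)|^2\,du,\qquad k\in\mathbb Z^2. \tag{1}$$

The $\zeta[k]$ are independent standard Gaussian variables. The pixel response $\psi\geq 0$ is a fixed Schwartz function of integral one, with $\hat\psi$ supported in $[-\frac12,\frac12]^2$, so the image is well sampled. The source $\bar\theta$ lies in $\Omega=[0,Z]^3$, and the MLE is

$$\hat\theta\in\operatorname*{argmax}_{\theta\in\Omega}\ \langle y,h_\theta\rangle-\tfrac12\|h_\theta\|^2 .$$

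**Applications.** Model (1) describes single molecule localization when read-out noise or a uniform background dominates. The brightness of the source is then proportional to $1/\sigma$. Deep samples call for a large $Z$, and masks for this purpose are commonly found by minimizing the Cramér-Rao bound numerically [12].

**The design problem.** Munier, Soubies and Weiss [9] bounded the noise level that the MLE tolerates for a given kernel. They showed that a small Cramér-Rao bound does not ensure reliable localization, and argued that design must also account for identifiability. They suggested examining the widely spread kernels of multifocal microscopes [8, 17]. This raises two questions. What noise level can the best physical kernel tolerate? Which kernel achieves it?

**Contributions and outline.** Our conclusions are the following.

(i) The best passive mask tolerates the noise level $\min\{wZ^{-3/4},(w/Z)^{2/3}\}$, up to $Z^{o(1)}$. We obtain the sharp dependence on the precision $r$ whenever $\max\{w,r\}\ge Z^{1/4}$. The optimal masks are built from multifocal lenslets, which supports the suggestion of [9].

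(ii) At a fixed detected flux, with $w=1$, precision $r\le1$ is achievable up to the noise level $rZ^{-3/4+o(1)}$ and no further.

(iii) With $w=1$, a pure phase mask reaches precision $r\le1$ at the noise level $rZ^{-5/6+o(1)}$. Separable masks stop at $rZ^{-1+o(1)}$. We do not prove that $5/6$ is optimal.

(iv) The gap left in [7] between the lattice-focal lens and the universal bound is closed in favor of the lens.

Section 4 states the results. The appendices contain the main proofs.

**Notation.** We write $a\lesssim b$ if $a\le Cb$. The constants $c,C>0$ depend only on $\psi$ and on the parameters shown as subscripts. Images carry the $\ell^2$ norm $\|\cdot\|$. All squares have sides parallel to the axes.

## 2. A short tour of earlier limits

**Bounds in optics.** Quantum Cramér-Rao bounds [1] hold for all masks, but they do not reflect the cost of serving many depths at once.

The closest work is that of Levin, Hasinoff, Green, Durand and Freeman [7], set in ray optics. For a defocus range of $n$ pixels, they bound the worst-case squared transfer function by order $n^{-1}$. Their lattice-focal lens, an array of lenslets with different focal lengths, reaches order $n^{-4/3}$.

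The wave optics count for such arrays, with $N^2$ lenslets, resolution $N$ and range $N^4$, appears in [8]. The multifocal design is therefore not ours. To our knowledge, its optimality has not been proved before.

**Fourier restriction.** The operator $E$ is the extension operator of the paraboloid. We use one deep result about it, the mixed-norm form [6, 4] of Tao's bilinear theorem [13]. Parts (a) and (c) of Theorem 4.3 follow from it by the standard method of [14]. For part (b), we adapt Wolff's hairbrush argument [15], his induction on scales [16], and the broad-narrow decomposition of [3].

Recent preprints announce the Kakeya maximal conjecture in $\mathbb R^3$ [10] and the bounded-data restriction conjecture for the sphere [11]. The first would give another proof of Corollary 4.5. The paraboloid version of the second would give Theorem 4.3(b) with a loss $Z^\epsilon$. We use neither.

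## 3. Preliminary facts

### 3.1. The transfer function

The Fourier transform of $|Ef(\cdot,z)|^2$ is

$$O_f(\omega,z)=\int f(\xi+\omega/2)\,\overline{f(\xi-\omega/2)}\,e^{-2\pi iz\omega\cdot\xi}\,d\xi .$$

The sampling theorem gives

$$\|h_\theta-h_{\theta'}\|^2=w^2\int|\hat\psi(w\omega)|^2\,\big|e^{-2\pi ix\cdot\omega}O_P(\omega,z)-e^{-2\pi ix'\cdot\omega}O_P(\omega,z')\big|^2d\omega, \tag{2}$$

and similar formulas for $h_\theta$ and its derivatives. In particular, if $\|P\|_2\lesssim1$, then $\theta\mapsto h_\theta\in\ell^2$ is smooth, with first and second derivatives of norm $O(1)$.

### 3.2. A necessary condition

Fix a precision $0<r\le Z/3$. We say that $P$ *tolerates* $\sigma$ if some estimator lies within $r$ of $\bar\theta$ with probability at least $3/4$, for every $\bar\theta\in\Omega$.

**Lemma 3.1.** *If $P$ tolerates $\sigma$, then for every $z\in[0,Z]$,*

$$\sigma\le\|h_{(3re_1,z)}-h_{(0,z)}\|\lesssim\min\{1,r/w\}\,\|h_{(0,z)}\|.$$

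*Proof.* The success events for the two sources are disjoint, so the two laws of $y$ are at total variation distance at least $1/2$. Pinsker's inequality gives the first bound, and (2) gives the second. □

### 3.3. Separable masks

Astigmatic and cubic masks [5] on a square aperture are separable.

**Proposition 3.2.** *Let $Z\ge2$ and $P=P_1\otimes P_2$ with $|P_i|\le 1_{[-1,1]}$. If $P$ tolerates $\sigma$, then $\sigma\lesssim\min\{w,r\}\,Z^{-1}\log Z$.*

*Proof.* We have $O_P=o_1\otimes o_2$, where the $o_i$ are one-dimensional transfer functions. By Plancherel, $\int_0^Z|o_i(\omega,z)|^2dz\lesssim\min\{Z,1/|\omega|\}$. Hence at some depth both $\|o_i(\cdot,z)\|_2^2$ are $O(Z^{-1}\log Z)$. Apply Lemma 3.1. □

## 4. Main results

### 4.1. Classes of pupils and critical quantities

The *passive masks* are $\mathcal P_\infty=\{P:|P|\le1_{\mathbb D}\}$. A *phase mask* satisfies $|P|=1_{\mathbb D}$. To compare designs per detected photon, we use $\mathcal P_2=\{P\in L^2(\mathbb D):\|P\|_2\le1\}$.

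In this section $Z\ge2$, $1\le w\le Z$ and $0<r\le Z/3$. Set $t=\max\{w,r\}$ and

$$\Sigma_\infty=\frac rt\,\min\Big\{\frac{w}{Z^{3/4}},\Big(\frac wZ\Big)^{2/3}\Big\},\qquad \Sigma_2=\frac rt\cdot\frac{w\,t^{1/2}}{Z^{3/4}},\qquad \kappa=\min\Big\{1,\frac{t^{1/3}}{Z^{1/12}}\Big\}.$$

Note that $\kappa=1$ as soon as $t\ge Z^{1/4}$.

### 4.2. The optimal noise levels

**Theorem 4.1 (Passive masks).** *Let $\epsilon,\alpha\in(0,1)$.*

- *If $P\in\mathcal P_\infty$ tolerates $\sigma$, then $\sigma\le C_\epsilon Z^\epsilon\,\Sigma_\infty$.*
- *There is a phase mask for which the MLE satisfies $\mathbb P(|\hat\theta-\bar\theta|\le r)\ge1-\alpha$ for all $\bar\theta\in\Omega$, whenever $\sigma\le c\,\kappa\,\Sigma_\infty/\sqrt{\log(Z/\alpha)}$.*

**Theorem 4.2 (Fixed detected flux).** *Let $\epsilon,\alpha\in(0,1)$ and $t\le Z^{1/2}$.*

- *If $P\in\mathcal P_2$ tolerates $\sigma$, then $\sigma\le C_\epsilon Z^\epsilon\,\Sigma_2$.*
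- *There is $P\in\mathcal P_2$ for which the MLE satisfies the same guarantee whenever $\sigma\le c\,\Sigma_2/\sqrt{\log(Z/\alpha)}$.*

The necessary conditions come from bounds on how contrast can be distributed in depth.

**Theorem 4.3 (Contrast along the axis).** *Let $4/3<q\le2$ and $\epsilon>0$.*

*(a) If $P\in\mathcal P_\infty$, then $\int_{\mathbb R}\|h_{(0,z)}\|^q\,dz\le C_q\,w^q$.*

*(b) If $P\in\mathcal P_\infty$, then $\int_0^Z\|h_{(0,z)}\|^{3/2}\,dz\le C_\epsilon(Z/w)^\epsilon\,w$.*

*(c) If $P\in\mathcal P_2$, then $\int_{\mathbb R}\big(\int|\omega|\,|O_P(\omega,z)|^2d\omega\big)^{q/2}dz\le C_q$.*

The sufficient conditions come from masks that separate all pairs of sources, near or far.

**Theorem 4.4 (Designs).** *For every $\rho\in[w,Z]$ there is a phase mask such that*

$$\|h_\theta-h_{\theta'}\|\ge c\,\lambda\,\min\{1,|\theta-\theta'|/\rho\}\qquad\text{for all }\theta,\theta'\in\Omega, \tag{3}$$

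*with $\lambda=w\min\{\rho^{-1/3}Z^{-2/3},\ \rho^{1/3}Z^{-5/6}\}$. If $\rho\le Z^{1/2}$, then (3) also holds for some $P\in\mathcal P_2$ with $\lambda=w\rho^{1/2}Z^{-3/4}$.*

Theorem 4.3 is proved in Appendices A–C, and Theorem 4.4 in Appendix D. Appendix E deduces Theorems 4.1 and 4.2.

### 4.3. An informal proof

Cut the pupil into $\delta^{-2}$ lenslets of side $\delta$. Each sends a flux $\delta^2$ into a spot of width $\rho\ge\max\{w,1/\delta\}$, and keeps it there over a depth $\rho/\delta$. Covering the whole range leads to $\delta^3=\rho/Z$. The image of the spot has norm $\delta^2w/\rho$, which is largest for $\rho=\max\{w,Z^{1/4}\}$. Two lenslets focused at the same depth reveal $z$ by parallax. For finer precision, we replace the lenslets by thin strips carrying a cubic phase.

In these designs each ray is in focus only once. A better mask would have to focus each ray at several distant depths. The converse shows that rays with spread-out directions cannot meet often enough for this to help, and that interference does not remove the obstruction.

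### 4.4. Notable consequences

**The best Cramér-Rao bound.** Letting $\theta'\to\theta$ in (3) bounds the Fisher matrix below by $c(\lambda/\sigma\rho)^2\,\mathrm{Id}$. Theorem 4.3 bounds its lateral entries above at most depths. The smallest achievable worst-case Cramér-Rao bound, as a standard deviation, is therefore

- $\sigma Z^{3/4+o(1)}$ over $\mathcal P_2$, when $w=1$;
- $\sigma w^{1/3}Z^{2/3+o(1)}$ over $\mathcal P_\infty$, when $w\ge Z^{1/4}$.

In both cases, requiring global identifiability does not change the exponent.

**Ray optics.** Here a lens displaces the ray through $\xi\in\mathbb D$ by $a(\xi)$ pixels. At defocus $s$, its transfer function is $O^a(\omega,s)=\int_{\mathbb D}e^{-2\pi i\omega\cdot(a(\xi)+s\xi)}d\xi$.

**Corollary 4.5.** *For every measurable $a:\mathbb D\to\mathbb R^2$ and every $n\ge1$,*

$$\int_0^n\Big(\int_{[-1/2,1/2]^2}|O^a(\omega,s)|^2\,d\omega\Big)^{3/4}ds\le C_\epsilon n^\epsilon .$$

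Thus the mean squared transfer function is at most $n^{-4/3+o(1)}$ at most depths. The order $n^{-1}$ of the bound in [7] is unattainable, and the lattice-focal exponent is optimal.

### 4.5. What is not settled

For passive masks with $t<Z^{1/4}$, the two conditions of Theorem 4.1 differ by the factor $\kappa\ge Z^{-1/12}$. We expect the sufficient condition to be sharp, but have no proof. The results concern exponents in the monochromatic model (1). We have not optimized the constants or the size of the sensor.

# Appendices

## A. Proof of Theorem 4.3(a) and (c)

**Theorem A.1 (Lee and Vargas [6]; vector-valued form in Candy [4, Theorems 1.2 and 1.8]).** *Let $4/3<q\le2$ and $b\ge1$. Let $f,f'$ be supported in squares of side $s$ whose distance lies in $[s/b,bs]$. They may take values in a separable Hilbert space. Then*

$$\big\||Ef|\,|Ef'|\big\|_{L^q_zL^2_x}\le C_{q,b}\,s^{1-2/q}\,\|f\|_2\|f'\|_2 .$$

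Write $P_\tau=P1_\tau$.

*Proof of (a).* The Whitney decomposition gives $(EP)^2=\sum_s\sum_{\tau,\tau'}EP_\tau\,EP_{\tau'}$. Here $s\lesssim1$ is dyadic, and $\tau,\tau'$ are non-adjacent dyadic squares of side $s$ with adjacent parents.

For fixed $s$ and $z$, the Fourier supports $\tau+\tau'$ have bounded overlap. Since $q\le2$, the inner sum has $L^2_x$ norm at most $C\big(\sum\|EP_\tau EP_{\tau'}\|_{L^2_x}^q\big)^{1/q}$. There are $O(s^{-2})$ pairs, and $\|P_\tau\|_2\le s$. By Theorem A.1, scale $s$ contributes $O_q(s^{3-4/q})$ to $\|(EP)^2\|_{L^q_zL^2_x}$. This is summable, and $\|h_{(0,z)}\|\le w\|(EP)^2\|_{L^2_x}$. □

*Proof of (c).* For dyadic $s\le2$, tile the plane by squares of side $s/10$. On the annulus $s/2<|\omega|\le s$, the function $O_P$ is a sum of Fourier transforms of products $EP_\tau\overline{EP_{\tau'}}$, over pairs at distance between $s/5$ and $s$.

Each square has $O(1)$ partners, so $\sum\|P_\tau\|_2\|P_{\tau'}\|_2\lesssim1$. By Theorem A.1, the annulus contributes $O_q(s^{3/2-2/q})$ to $\||\omega|^{1/2}O_P\|_{L^q_zL^2_\omega}$. This is summable. □

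## B. A weighted hairbrush lemma

Let $n\ge2$ be a multiple of an integer $K$. A *cell* is a point $Q=(x,s)\in\mathbb Z^2\times\{0,\dots,n-1\}$. It belongs to *slab* $j$ if $(j-1)n/K\le s<jn/K$. A line $T(s)=T(0)+sv_T$ *visits* $Q$ if $|T(s)-x|\le10$.

Consider two countable families $\mathbb T_1,\mathbb T_2$ of lines, with $|v_T|\le3$ and weights $\mu_T\ge0$. Assume that:

- each family has total weight at most $m\le1$;
- the lines with $v_T$ in any given square of side $1/n$ have total weight at most $9n^{-2}$;
- $|v_T-v_S|\ge d$ for all $T\in\mathbb T_1$ and $S\in\mathbb T_2$.

Suppose each line has a set $J(T)$ of slabs. Let $e_i(Q)$ be the weight of those $T\in\mathbb T_i$ that visit $Q$ and whose set $J(T)$ does not contain the slab of $Q$.

**Lemma B.1.** *One can choose the sets $J(T)$ so that $|J(T)|\le C_d\log^2n$ and*

$$\mathcal I:=\sum_Qe_1(Q)e_2(Q)\le C_d\,K^{3/2}(\log n)^2\,n^{-1/2}m^{3/2}.$$

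*Proof.* Two lines share at most $C/(|v_T-v_{T'}|+1/n)$ cells. Start with all $J(T)$ empty, so that $\mathcal I\le C_dm^2$. We enlarge the sets in rounds.

*One round.* The cells with $\min\{e_1,e_2\}\le m/n^2$ contribute $O(m^2/n)$ to $\mathcal I$. Sort the others into $O(\log n)$ classes, according to which $e_i$ is smaller and to its dyadic size. By symmetry, consider a class $Y$ on which $\beta\le e_2\le2\beta$ and $e_2\le e_1$. Then $\beta^2|Y|\le\mathcal I$.

For $T\in\mathbb T_1$, pick a slab in which $T$ visits the most cells of $Y$. Call this set of cells $Y(T)$, and put $\ell_T=|Y(T)|$. Add that slab and its neighbors to $J(T)$. Let $\ell'_T\le K\ell_T$ be the number of cells of $Y$ that $T$ visits outside these slabs. For $S\in\mathbb T_2$, let $H(S)$ be the set of $T$ such that $S$ visits one of those $\ell_T'$ cells.

*The geometry of $H(S)$.* If $T\in H(S)$ shares such a cell with $S$ at height $s_T$, then

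$$T(s)-S(s)=(s-s_T)(v_T-v_S)+O(1),$$

and $|s-s_T|\ge n/K$ on $Y(T)$. Suppose that $T,T'\in H(S)$ and that $Y(T)$ meets $Y(T')$. Comparing the two identities at a common cell shows that $v_{T'}$ lies within $O(K/n)$ of the line through $v_S$ and $v_T$.

The directions in this strip within distance $u\ge1/n$ of $v_T$ have weight $O(Ku/n)$. Summing over dyadic $u$ gives

$$\sum_{T'\in H(S)}\mu_{T'}\,|Y(T)\cap Y(T')|\lesssim Kn^{-1}\log n .$$

Put $U=\sum_{H(S)}\mu_T\ell_T^2$. By Cauchy-Schwarz and $2\ell_T\ell_{T'}\le\ell_T^2+\ell_{T'}^2$,

$$U^2=\Big(\sum_{Q\in Y}\sum_{T\in H(S)}\mu_T\ell_T1_{Y(T)}(Q)\Big)^2\lesssim|Y|\,Kn^{-1}(\log n)\,U .$$

Hence $U\lesssim K|Y|n^{-1}\log n$.

*Averaging over $S$.* Each cell of $Y$ is visited by a weight at least $\beta$ of lines in $\mathbb T_2$, and each of these lines shares $O_d(1)$ cells with $T$. So the lines $S$ with $T\in H(S)$ have weight at least $c_d\beta\ell'_T$. Multiply the bound on $U$ by $\mu_S$, sum over $S$, and use $\ell_T\ge\ell_T'/K$:

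$$\beta\sum_T\mu_T(\ell_T')^3\le C_dK^3m\,|Y|\,n^{-1}\log n .$$

After the round, $Y$ contributes at most $2\beta\sum_T\mu_T\ell_T'$. By Hölder's inequality and $\beta^2|Y|\le\mathcal I$, this is at most $C_dKm(\mathcal I\,n^{-1}\log n)^{1/3}$. Summing over the classes, the new total satisfies

$$\mathcal I'\le C_dKm(\log n)^{4/3}(\mathcal I/n)^{1/3}+Cm^2/n .$$

As long as the claimed bound fails with a large enough constant, $\mathcal I'\le\mathcal I/2$. So $O_d(\log n)$ rounds suffice, and each adds $O(\log n)$ slabs to $J(T)$. □

## C. Proof of Theorem 4.3(b)

### C.1. An intermediate statement

In this appendix $w$ is any positive number. Let $g_f(x,z)$ be the mean of $|Ef(\cdot,z)|^2$ over the square of side $w$ centered at $x$. Put

$$F_{f,f'}(z)=\int g_fg_{f'}\,dx,\qquad F_f=F_{f,f}.$$

Both $g_f^{1/2}$ and $F_f^{1/4}$ are seminorms in $f$. Translating $f$ leaves $F_f$ unchanged, and multiplying $f$ by $e^{\pi iz_0|\xi|^2}$ shifts it in depth.

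Call $f$ *$R$-admissible* if it is supported in a unit square and $\int_\tau|f|^2\le|\tau|$ for every square $\tau$ of side at least $R^{-1/2}$.

**Proposition C.1.** *For each $\epsilon\in(0,1)$ there is $A$ with the following property. If $X=R/\max\{1,w\}\ge1$ and $f$ is $R$-admissible, then*

$$\int_0^RF_f^{3/4}\,dz\le A\,X^\epsilon w^{-1/2}\|f\|_2^2. \tag{4}$$

This implies part (b). Indeed, $P\in\mathcal P_\infty$ is a sum of four $Z$-admissible functions, and by Plancherel

$$w^{-2}\|h_{(0,z)}\|^2\le\int_{[-1/2w,\,1/2w]^2}|O_P(\omega,z)|^2d\omega\lesssim F_P(z). \tag{5}$$

### C.2. Two bounds for separated pieces

**Lemma C.2.** *Let $f,f'$ be supported in squares of side $3d/2$ inside $[-3,3]^2$, separated by at least $d/2$ in one coordinate. For $\eta>0$ and $R\ge1$,*

$$\int_{\mathbb R}F_{f,f'}\,dz\le C_d\,w^{-1}\|f\|_2^2\|f'\|_2^2, \tag{6}$$

$$\int_0^RF_{f,f'}^{2/3}\,dz\le C_{d,\eta}\,R^\eta\,(\|f\|_2\|f'\|_2)^{4/3}. \tag{7}$$

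*Proof.* We have $F_{f,f'}=\iint|Ef(x,z)|^2|Ef'(x+b,z)|^2\,\Theta(b)\,db\,dx$, where $\Theta$ is a probability density with $\Theta\le w^{-2}1_{[-w,w]^2}$.

Say $\xi_1-\xi_1'\ge d/2$ on the supports. There, the map

$$(\xi,\xi')\mapsto\big(\xi_1+\xi_1',\ \xi_2,\ \xi_2',\ -(|\xi|^2+|\xi'|^2)/2\big)$$

is injective, with Jacobian at least $d/2$ in absolute value. For fixed $b_1$, Plancherel therefore bounds the integral of $|Ef(x,z)|^2|Ef'(x+b,z)|^2$ over $(x,b_2,z)$ by $(2/d)\|f\|_2^2\|f'\|_2^2$. Integrating over $|b_1|\le w$ gives (6).

For (7), apply Theorem A.1 to $f$ and the $L^2(\Theta\,db)$-valued function $e^{2\pi ib\cdot\xi}f'(\xi)$. Take $q$ close to $4/3$ and use Hölder's inequality in $z$. □

### C.3. Proof of Proposition C.1

Assume that $f$ is supported in $[0,1]^2$, and put $m=\|f\|_2^2\le1$ and $\eta=\epsilon/10$. We will choose $d$ small, then $X_0$ large, then $A$ large, all depending only on $\epsilon$. Below, $C_d$ may also depend on $\epsilon$.

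If $X\le X_0$, then $F_f\le\min\{1,w^{-2}\}m^2$ gives (4), provided $A\ge X_0$. Now let $X>X_0$, and assume that (4) holds whenever the parameter lies in $[1,X/2]$.

**Wave packets.** Take a real $\phi\in C_c^\infty((-1,1)^2)$ with $\sum_{k\in\mathbb Z^2}\phi(\cdot-k)^2=1$. For $T=(a,v)\in\frac12R^{1/2}\mathbb Z^2\times R^{-1/2}\mathbb Z^2$, set

$$\phi_T(\xi)=\tfrac12R^{1/2}\,\phi\big(R^{1/2}(\xi-v)\big)\,e^{-2\pi ia\cdot\xi}.$$

These functions form a Parseval frame. So $f=\sum c_T\phi_T$ with $c_T=\langle f,\phi_T\rangle$, and the weights $\mu_T=|c_T|^2$ sum to $m$. Discard the packets of weight zero. Integration by parts gives

$$|E\phi_T(x,z)|\le C_NR^{-1/2}\big(1+R^{-1/2}|x-a-zv|\big)^{-N},\qquad 0\le z\le R. \tag{8}$$

The squared norm of any partial sum $p$ is at most the weight of its packets. For a square $\tau$ of side at least $R^{-1/2}$, the packets with $v\in\tau$ weigh at most $9|\tau|$, and $\int_\tau|p|^2\le25|\tau|$.

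Let $K=\lceil X^\eta\rceil$ and $W_0=\max\{w,R^{1/2+\eta}\}$. Since $R/W_0\ge X^{1/3}\ge K$, there is a multiple $n$ of $K$ with $W:=R/n\in[W_0,2W_0]$. It satisfies $n\le\min\{X,R^{1/2}\}$.

Identify the packet $T$ with the line $s\mapsto a/W+sv$, and the cell $Q$ with the cube $W(Q+[0,1)^3)$. Slab $j$ corresponds to a depth interval $I_j$ of length $R/K$.

**Decomposition.** Group the packets according to the square $\tau$, in a grid of side $d$, that contains $v$. Let $f_\tau$ be the corresponding partial sum. For $X_0$ large, it is supported in the concentric square of side $3d/2$.

Apply Lemma B.1 to each pair of non-adjacent groups, and let $J(T)$ be the union of the resulting sets. Then $|J(T)|\le C_d\log^2X$. The bound of the lemma still holds for each pair, because enlarging $J(T)$ decreases the $e_i$. Write $f_\tau=f_\tau^j+p_\tau^j$, where $f_\tau^j$ collects the packets with $j\in J(T)$.

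At a given point, let $\tau^*$ maximize $g_{p^j_\tau}$. At most nine squares are equal or adjacent to $\tau^*$. Every other square satisfies $g_{p_\tau^j}^{1/2}\le(g_{p^j_\tau}g_{p^j_{\tau^*}})^{1/4}$. With the seminorm property and $F_{p_\tau^j}\lesssim F_{f_\tau}+F_{f_\tau^j}$, this gives, on $I_j$,

$$F_f\le C\sum_\tau F_{f_\tau}+C_d\sum_\tau F_{f_\tau^j}+C_d\sum_{\tau,\tau'\text{ non-adjacent}}F_{p_\tau^j,\,p_{\tau'}^j}. \tag{9}$$

The first constant is absolute. We raise (9) to the power $3/4$ and integrate term by term.

**First term.** Put $s=2d$ and $\tilde f(\xi)=f_\tau(s\xi)$. Then $\tilde f/5$ is $s^2R$-admissible, and $F_{f_\tau}(z)=s^6F_{\tilde f}(s^2z)$, where the right side uses the width $sw$. The new parameter lies in $[s^2X,sX]\subset[1,X/2]$. The induction hypothesis gives

$$\int_0^RF_{f_\tau}^{3/4}\,dz\le CA\,s^{5/2}(sX)^\epsilon(sw)^{-1/2}s^{-2}\|f_\tau\|_2^2 .$$

The first term thus contributes at most $Cd^\epsilon AX^\epsilon w^{-1/2}m$.

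**Second term.** The function $f_\tau^j/5$ is $(R/K)$-admissible, and

$$\sum_{\tau,j}\|f_\tau^j\|_2^2\le\sum_T|J(T)|\,\mu_T\le C_d\,m\log^2X .$$

By the induction hypothesis on each $I_j$, the second term contributes at most $C_dX^{-\eta\epsilon}(\log X)^2AX^\epsilon w^{-1/2}m$.

**Third term.** Fix a non-adjacent pair. On $I_j$, write $p=p^j_\tau$, $p'=p^j_{\tau'}$ and $G=F_{p,p'}$. For a cube $Q$ in slab $j$, let $p_Q$ and $p_Q'$ retain only the packets that visit $Q$. Their squared norms are at most $e_1(Q)$ and $e_2(Q)$.

The axes of the other packets stay at lateral distance at least $W\ge R^{1/2+\eta}$ from the points used to compute $g$ on $Q$. By (8) and Cauchy-Schwarz, $g_p\le2g_{p_Q}+\nu$ on $Q$, with $\nu=C_dR^{-20}m$. The same holds for $p'$. Hence, on $Q$,

$$g_pg_{p'}\le4g_{p_Q}g_{p'_Q}+2\nu g_{p_Q}+\nu g_{p'} .$$

Summed over all cubes, the last two terms have integral $O(\nu Rm)$. This is negligible below, since $w,n\le R$. By (6) and Lemma B.1,

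$$\int_0^RG\le C_d\,K^2w^{-1}n^{-1/2}m^{3/2}. \tag{10}$$

Applying (7) on each slab gives

$$\int_0^RG^{2/3}\le C_d\,KR^\eta m^{4/3}. \tag{11}$$

If $w\ge R^{1/2+\eta}$, then $n\ge R/2w$. Hölder's inequality, (10) and $R\ge w$ yield

$$\int G^{3/4}\le R^{1/4}\Big(\int G\Big)^{3/4}\le C_dK^2R^{-1/8}w^{-3/8}m\le C_dK^2w^{-1/2}m .$$

Otherwise $R\le X^3$ and $n\ge R^{1/2-\eta}/2$. The right sides of (10) and (11) are then at most $C_dK^4R^{-1/4}w^{-1}m^{3/2}$ and $C_dK^4m^{4/3}$. There are two cases.

- If $R\le w^4$, then $\int G^{3/4}\le R^{1/4}(\int G)^{3/4}\le C_dK^4R^{1/16}w^{-3/4}m$.
- If $R\ge w^4$, then $\int G^{3/4}\le(\int G^{2/3})^{3/4}(\int G)^{1/4}\le C_dK^4R^{-1/16}w^{-1/4}m$.

In every case, $\int G^{3/4}\le C_dK^4w^{-1/2}m\le C_dX^\epsilon w^{-1/2}m$.

**Conclusion.** We have shown that

$$\int_0^RF_f^{3/4}\,dz\le\big(Cd^\epsilon A+C_dX^{-\eta\epsilon}(\log X)^2A+C_d\big)\,X^\epsilon w^{-1/2}m .$$

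Choosing $d$, then $X_0$, then $A$ makes each of the three terms in parentheses at most $A/3$. □

## D. Proof of Theorem 4.4

Fix $c_0\in(0,1/4]$ such that $|\hat\psi|\ge1/2$ on $[-c_0,c_0]^2$. Given $\delta\in(0,1]$, put

$$\delta'=\max\{\delta,1/\rho\},\qquad\gamma=\min\{\delta,1/\rho\},\qquad D=\frac1{\delta\gamma},\qquad\Gamma=\Big[\frac{c_0}{2\rho},\frac{c_0}\rho\Big]\times[-c_0\gamma,c_0\gamma].$$

Since $\rho\ge w$, we have $|\hat\psi(w\omega)|\ge1/2$ on $\Gamma$.

### D.1. One facet

**Lemma D.1.** *There is $f$ with $|f|\le1$, supported in the centered $\delta'\times\delta$ rectangle, such that $|O_f|\ge c\delta^2$ on $\Gamma\times[-D,D]$.*

*Proof.* We take a tensor product. Write $o_g$ for the one-dimensional transfer function of $g$. It scales as $o_{g(\cdot/s)}(\omega,z)=s\,o_g(\omega/s,s^2z)$.

Let $\chi$ be smooth, with $1_{[-1/4,1/4]}\le\chi\le1_{[-1/2,1/2]}$. If $|\omega|\le1/4$ and $|z\omega|\le1/4$, then $\operatorname{Re}o_\chi(\omega,z)\ge1/8$. So the factor $\chi(\xi_2/\delta)$ contributes at least $\delta/8$ on $\Gamma\times[-D,D]$. If $\delta\ge1/\rho$, so does the factor $\chi(\xi_1/\delta)$.

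If $\delta<1/\rho$, use instead the cubic phase of [5]. Put $B=(\delta\rho)^{-2}>1$ and $g(\xi)=\chi(\xi)e^{2\pi iMB\xi^3/3}$, where $M\ge4$ is a constant. Up to a term independent of $\xi$, the phase in $o_g$ is $2\pi\omega(MB\xi^2-z\xi)$.

For $\omega\in[c_0/2,c_0]$ and $|z|\le B$, the amplitude equals one at the critical point $z/2MB$. Stationary phase gives

$$|o_g(\omega,z)|=(2MB\omega)^{-1/2}+O\big((MB\omega)^{-3/2}\big)\ge cB^{-1/2}$$

once $M$ is large enough. As $D=\rho^2B$, the factor $g(\rho\xi_1)$ contributes at least $cB^{-1/2}/\rho=c\delta$. □

### D.2. From contrast to distances

Let $N=\lceil Z/D\rceil$, and let $v_1,\dots,v_N\in[-\frac12,\frac12]^2$ be centers, chosen in D.3. Consider the pieces

$$f\big(\pm(\xi-v)\big)\,e^{\pi ijD|\xi|^2},\qquad 1\le j\le N,\quad v\in\{v_j,\ v_j+e_1/4\},$$

together with their copies under the exchange $\xi_1\leftrightarrow\xi_2$. Enumerate these $8N$ pieces as $f_\ell$, and let $h^\ell$ be the image that $f_\ell$ alone would produce. We claim that, for $\theta\in\Omega$ and $\theta'\in\mathbb R^3$,

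$$\sum_\ell\|h^\ell_\theta-h^\ell_{\theta'}\|^2\gtrsim w^2\delta^4\,\frac\gamma\rho\,\min\Big\{1,\frac{|\theta-\theta'|^2}{\rho^2}\Big\}. \tag{12}$$

Choose $j$ with $|z-jD|\le D$, and one of the two values of $v$. Put

$$O=O_f(\omega,z-jD),\qquad O'=O_f(\omega,z'-jD),\qquad u=x-x'+(z-z')v,\qquad\varphi=2\pi\omega\cdot u .$$

Reflecting $f$ conjugates its transfer function. So the two signs together contribute to the integrand of (2) the quantity

$$|Oe^{-i\varphi}-O'|^2+|Oe^{i\varphi}-O'|^2\ge2|O|^2\sin^2\varphi .$$

Pair $\omega_2$ with $-\omega_2$ and use $\sin^2(a+b)+\sin^2(a-b)\ge\frac12\sin^22a$. This gives

$$\int_\Gamma\sin^2\varphi\,d\omega\gtrsim|\Gamma|\min\{1,u_1^2/\rho^2\}.$$

The two values of $u_1$ differ by $(z-z')/4$. Hence one of them is at least $c(|x_1-x_1'|+|z-z'|)$ in absolute value. The exchanged copies control $x_2-x_2'$ in the same way. With Lemma D.1, this proves (12).

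### D.3. Choice of the parameters

*Passive masks.* Take $\delta=(\rho/Z)^{1/3}$. Since $\delta'\gamma=\delta/\rho$, we have $Z/D=1/(\delta\delta')$, so $N\le2/(\delta\delta')$. The square $[-\frac12,\frac12]^2$ holds at least $1/(4\delta\delta')$ rectangles of size $\delta'\times\delta$ with disjoint interiors. We can therefore choose the $v_j$ so that the $N$ rectangles lie in this square and overlap at most eight times.

After dividing all the pieces by 64, we have $\sum|f_\ell|\le1_{\mathbb D}$. The prefactor in (12) is a constant times $\lambda^2$.

*Fixed flux.* Take $\delta=Z^{-1/2}\le1/\rho$ and $v_1=0$. Then $D=Z$ and $N=1$. After dividing the pieces by $8(\delta/\rho)^{1/2}$, we have $\sum\|f_\ell\|_2\le1$. The prefactor becomes $cw^2\delta^3\rho=c\lambda^2$.

### D.4. Assembling the pieces

For a pupil $P$, define

$$\Delta^P(\theta,e,s)=\frac{h_{\theta+se}-h_\theta}{s}$$

on the compact set $\mathcal K=\Omega\times S^2\times[0,2Z]$, using the directional derivative at $s=0$. By (12),

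$$\max\{s,\rho\}^2\sum_\ell\|\Delta^{f_\ell}\|^2\ge c\lambda^2\quad\text{on }\mathcal K .$$

By continuity and compactness, this still holds, with $c/2$ in place of $c$, when the norms are restricted to a suitable finite set $\mathcal M$ of pixels.

If $P_n\to P$ weakly in $L^2(\mathbb D)$, then $EP_n\to EP$ boundedly and locally uniformly, and so do the derivatives. Each pixel of $\Delta^{P_n}$ then converges uniformly on $\mathcal K$.

For an integer $L$, set $P_L=\sum_\ell f_\ell\,e^{-2\pi i\ell Lw\xi_1}$. By the Riemann-Lebesgue lemma, $e^{2\pi i\ell Lw\xi_1}P_L\to f_\ell$ weakly as $L\to\infty$. This modulation shifts the image by $\ell L$ pixels. So on the block $\mathcal M+\ell Le_1$, the values of $\Delta^{P_L}$ converge uniformly to those of $\Delta^{f_\ell}$ on $\mathcal M$. For large $L$ the blocks are disjoint, and $P_L$ satisfies (3). It belongs to $\mathcal P_\infty$ or $\mathcal P_2$, respectively.

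In the passive case it remains to obtain a phase mask, which we do by the classical double-phase encoding. Write $P_L=(U_++U_-)/2$ with $|U_\pm|=1_{\mathbb D}$. The phase masks that equal $U_+$ and $U_-$ on alternate stripes converge weakly to $P_L$ as the stripes become thin. The lower bound involves finitely many pixels, so it persists for thin enough stripes. □

## E. Proofs of Theorems 4.1 and 4.2 and of Corollary 4.5

**Necessary conditions.** Apply Lemma 3.1 at every depth. Theorem 4.3(a) gives $\sigma\le C_q(r/t)\,wZ^{-1/q}$, and Theorem 4.3(b) gives $\sigma\le C_\epsilon Z^\epsilon(r/t)(w/Z)^{2/3}$. Taking $q$ close to $4/3$ proves the first part of Theorem 4.1.

For Theorem 4.2, note that

$$|\hat\psi(w\omega)|\,|e^{6\pi ir\omega_1}-1|\lesssim\frac rt\min\{1,t|\omega|\}\le\frac rt\,(t|\omega|)^{1/2}.$$

Lemma 3.1, formula (2) and Theorem 4.3(c) then give $\sigma\le C_q(r/t)\,w\,t^{1/2}Z^{-1/q}$.

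**Sufficient conditions.** Take a pupil from Theorem 4.4, and note that $\lambda\ge1/Z$. Comparing the likelihoods at $\hat\theta$ and $\bar\theta$ gives

$$\|h_{\hat\theta}-h_{\bar\theta}\|\le2\sigma V,\qquad V=\sup_{s>0,\ \bar\theta+se\in\Omega}\Big\langle\zeta,\frac{\Delta^P(\bar\theta,e,s)}{\|\Delta^P(\bar\theta,e,s)\|}\Big\rangle .$$

By Section 3.1, $\Delta^P$ is $CZ$-Lipschitz in $(e,s)$. By (3), its norm is at least $cZ^{-2}$. The unit vectors in the supremum can therefore be covered by $(CZ^4/u)^3$ balls of radius $u$, for every $u\le1$.

Dudley's inequality and Gaussian concentration [2] give $V\le C\sqrt{\log(Z/\alpha)}$ with probability at least $1-\alpha$. On this event, (3) forces $|\hat\theta-\bar\theta|\le r$ as soon as

$$\sigma\le c\,\lambda\min\{1,r/\rho\}\big/\sqrt{\log(Z/\alpha)} .$$

For Theorem 4.1, take $\rho=\max\{w,\min\{r,Z^{1/4}\}\}$, so that $\lambda\min\{1,r/\rho\}=\kappa\Sigma_\infty$. For Theorem 4.2, take $\rho=t$, which gives $\Sigma_2$. □

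**Proof of Corollary 4.5.** First let $a$ be constant on the squares of a grid, and take $P=1_{\mathbb D}\,e^{-2\pi iw\,a(\xi)\cdot\xi}$. Proposition C.1 and (5), with $R=nw$, give

$$\int_0^n\Big(\int_{[-1/2,1/2]^2}|O_P(\omega/w,ws)|^2d\omega\Big)^{3/4}ds\le C_\epsilon n^\epsilon .$$

As $w\to\infty$, $O_P(\omega/w,ws)$ converges boundedly to $O^a(\omega,s)$, which proves the bound for such $a$. A measurable $a$ is an almost everywhere limit of these maps, and dominated convergence concludes. □
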